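\documentclass[12pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbb{I}_K}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{propA}{Proposition A}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A moment proof of the perturbation bound for chi-bar-squared weights with nuisance parameters on the boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When one of $K$ nonnegative parameters under test becomes a nuisance parameter, the weights of the limiting chi-squared mixture of the likelihood ratio statistic change. Bertinelli Salucci (2026) bounds the difference between this change and its value for orthogonal parameters by a constant times an anisotropy index. We give a short proof of that theorem. The weights are a fixed linear function of the first $K$ moments of the statistic, and the triangle inequality shows that the statistic moves little when the cones do. No decomposition into faces, orthant probability or derivative is needed. The constant is explicit and depends on $K$ alone, and the proof covers every positive definite covariance matrix and any number of nuisance parameters.
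\end{abstract}

\section{Introduction}

At a boundary point of the parameter space, the likelihood ratio statistic converges to a difference of squared distances from a Gaussian vector to two cones \citep{Chernoff,SelfLiang}. If the null cone is a point and the alternative cone is convex, the limit is a mixture of chi-squared laws, called $\bar\chi^2$, whose weights are the intrinsic volumes of the alternative cone \citep{Kudo,Shapiro,McCoyTropp}. A nuisance parameter on the boundary turns the null cone into a ray, and this description no longer applies. Cases with few parameters were worked out by \citet{SelfLiang}, \citet{KS} and \citet{BKD}.

For an arbitrary number of parameters, the main theorem of \citet[Theorem~3.2]{BS} states that passing from the point to the ray shifts the weights as it does for orthogonal parameters, up to an error of the order of an anisotropy index. The proof given there expands each weight over the faces of the cone into products of orthant probabilities. It then differentiates these probabilities with respect to the covariance, and follows the perturbation through the blocks of inverse and polar Gram matrices. These steps are carried out for the point null. The ray null is treated by analogy, through covariance blocks that are not specified.

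The proof in this note draws on a different line of work. Recovering mixture weights from moments through a Vandermonde system is classical; see \citet{Lindsay}. \citet{McCoyTropp} study intrinsic volumes through the moments of Gaussian projections and prove that they are continuous in the cone. Closest in method is \citet[Theorem~4.1]{Schneider}, who obtains H\"older continuity of conic support measures by comparing projections and then inverting a Steiner formula. \citet[Theorem~3.1]{ALW} compare the moments of the projections onto a cone and onto its linear image. These results concern functionals of one cone, whereas the ray-null statistic is a difference of two dependent squared projections.

We observe that the same scheme, comparison followed by a fixed linear inversion, handles this difference if the lengths of the projections are compared at each sample point. Both null hypotheses are then covered by one argument of a few lines, and the spectral and sign assumptions on the covariance can be dropped. Section~\ref{sec:background} fixes the notation and Section~\ref{sec:one} contains the proof. Section~\ref{sec:many} treats several nuisance parameters, and Section~\ref{sec:check} shows that the order of the bound is attained. Appendix~2, which the proof does not use, examines when the ray-null law is a mixture.

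\section{Background and notation}\label{sec:background}

Consider $K\ge2$ nonnegative parameters with true value zero, and let $\Sigma\succ0$ be the inverse Fisher information. The alternative cone is $C=\R_+^K$. The null cone $C_0$ is the point $\{0\}$ if all parameters are tested, and the ray $\R_+e_K$ if one of them, labelled last, is a nuisance parameter. As in \citet{BS}, we work in the Gaussian limit experiment. In whitened coordinates the statistic is
\begin{equation}\label{eq:stat}
\lambda=\|P_{AC}Z\|^2-\|P_{AC_0}Z\|^2,\qquad Z\sim N_K(0,\Id),
\end{equation}
where $P_F$ is the Euclidean projection onto $F$, and the columns $a_1,\dots,a_K$ of $A$ are the generators of the whitened cone $\tilde C=AC$. We write $\dot\lambda$ for the point null and $\bar\lambda$ for the ray null. A superscript $\perp$ refers to the case $A=\Id$.

The Gram matrix of the generators is $G=G(\Sigma)=A^\top A=\Sigma^{-1}$. One may also scale the generators to unit length, which changes $G$ but not the cones. Both conventions occur in \citet{BS}, and our proof applies to either. In both, $G(\Id)=\Id$, so the anisotropy index is
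\[
\delta=\delta(\Sigma)=\|G(\Sigma)-G(\Id)\|_\op=\|G-\Id\|_\op .
\]

For a closed convex cone $F$, the residual $z-P_Fz$ is orthogonal to $P_Fz$ and has nonpositive inner product with every element of $F$. This gives the familiar identity
\begin{equation}\label{eq:support}
\|P_Fz\|=\max\{\langle z,u\rangle: u\in F,\ \|u\|\le1\}.
\end{equation}
In particular, $0\le\lambda\le\|Z\|^2$.

The $\bar\chi^2$ weights of $\lambda$ are the coefficients in the mixture representation $\lambda\sim\sum_{j=0}^Kw_j\chi^2_j$. Taking moments of orders $r=0,\dots,K$ gives
\[
\E\lambda^r=\sum_{j=0}^KM_{rj}w_j,\qquad M_{rj}=\E(\chi_j^2)^r=j(j+2)\cdots(j+2r-2),\qquad M_{0j}=1.
\]
Since $M_{rj}$ is a monic polynomial of degree $r$ in $j$, row operations turn $M$ into the Vandermonde matrix of the nodes $0,\dots,K$. Hence $M$ is invertible, and
\begin{equation}\label{eq:weights}
w_j=\sum_{r=0}^K(M^{-1})_{jr}\,\E\lambda^r,\qquad j=0,\dots,K.
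\end{equation}
The statement in \citet{BS} presupposes that the mixture representation exists. We can do without this assumption: if there is no such representation, we take \eqref{eq:weights} as the definition of $w_j$. The weights of $\dot\lambda$ and $\bar\lambda$ are denoted by $\dot w_j$ and $\bar w_j$.

\section{One nuisance parameter on the boundary}\label{sec:one}

\subsection{Independent parameters}

The reference value for the shift in the weights is the following \citep[Lemma~3.1]{BS}. Binomial coefficients outside their usual range are zero.

\begin{lemma}\label{lem:orth}
For $j=0,\dots,K$,
\[
\Delta_j^\perp:=\bar w_j^\perp-\dot w_j^\perp=2^{-K}\left[\binom{K-1}{j}-\binom{K-1}{j-1}\right].
\]
\end{lemma}

\noindent For completeness, Appendix~1 recalls the computation.

\subsection{Correlated parameters}

\begin{theorem}[Perturbation bound for the weights]\label{thm:main}
For every $\Sigma\succ0$ and $j=0,\dots,K$,
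\[
\bar w_j=\dot w_j+\Delta_j^\perp+\varepsilon_j,\qquad\text{where}\quad
\varepsilon_j:=(\bar w_j-\bar w_j^\perp)-(\dot w_j-\dot w_j^\perp),
\]
and
\[
\max_{0\le j\le K}|\varepsilon_j|\le c_K\,\delta(\Sigma),\qquad
c_K:=16\max_{0\le j\le K}\sum_{r=1}^K r\,M_{rK}\,|(M^{-1})_{jr}|.
\]
\end{theorem}

\begin{proof}
The expansion is a rearrangement of the definitions, so only the bound needs proof. The matrix $AG^{-1/2}$ is orthogonal and the law of $Z$ is invariant under orthogonal maps, so we may take $A=G^{1/2}$. Then $\|A-\Id\|_\op\le\delta$, because $|\sqrt x-1|\le|x-1|$ for $x>0$.

Let $F$ be $C$ or $C_0$. For $u\in F$, let $u'$ be $Au$ rescaled to have length $\|u\|$. The map $u\mapsto u'$ is a length-preserving bijection of $F$ onto $AF$, and for $\|u\|\le1$,
\[
\|u'-u\|\le\|u'-Au\|+\|Au-u\|=\bigl|\|u\|-\|Au\|\bigr|+\|Au-u\|\le2\delta .
\]
By \eqref{eq:support}, the lengths $\|P_{AF}Z\|$ and $\|P_FZ\|$ differ by at most $2\delta\|Z\|$. Neither exceeds $\|Z\|$, so their squares differ by at most $4\delta\|Z\|^2$. Applying this to both terms of \eqref{eq:stat} gives
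\[
|\lambda-\lambda^\perp|\le8\delta\|Z\|^2 .
\]

Both $\lambda$ and $\lambda^\perp$ lie in $[0,\|Z\|^2]$, and $\|Z\|^2\sim\chi^2_K$. Hence, for $1\le r\le K$,
\[
|\E\lambda^r-\E(\lambda^\perp)^r|\le\E\bigl[r\|Z\|^{2r-2}\,|\lambda-\lambda^\perp|\bigr]\le8rM_{rK}\,\delta .
\]
The moments of order zero are equal, so \eqref{eq:weights} yields
\begin{equation}\label{eq:each}
|w_j-w_j^\perp|\le\tfrac12c_K\,\delta .
\end{equation}
Adding this inequality for the point null and for the ray null gives $|\varepsilon_j|\le c_K\delta$.
\end{proof}

\begin{remark}[Comparison with the original statement]
Theorem~3.2 of \citet{BS} assumes that $\Sigma$ has positive entries and that $\kappa^{-1}\Id\preceq\Sigma\preceq\kappa\Id$, and it allows the constant to depend on $\kappa$ and on $\tilde C$. It is therefore contained in Theorem~\ref{thm:main}. Our constant grows rapidly with $K$, and we do not propose it as a numerical error estimate.
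\end{remark}

\begin{remark}[Existence of the mixture]
The point-null law is always a $\bar\chi^2$ mixture. Appendix~2 shows that the ray-null law is one if $(\Sigma^{-1})_{iK}\le0$ for all $i<K$, and that it can fail to be one even when all entries of $\Sigma$ are positive. The original statement must thus be read either for those $\Sigma$ for which the mixture exists, or with an extended definition of the weights. Theorem~\ref{thm:main} gives the bound for the actual mixture weights whenever they exist, and for the extension \eqref{eq:weights} otherwise.
\end{remark}

\begin{remark}[Other polyhedral cones]
The proof uses no property of the orthant beyond its being a closed convex cone. Let $C$ be generated by the columns of any nonzero matrix $B$, so that $G(\Sigma)=B^\top\Sigma^{-1}B$ and $\delta=\|G(\Sigma)-G(\Id)\|_\op$. Let $B^+$ be the pseudoinverse of $B$, let $\Pi=BB^+$, and put
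\[
G_*=\Pi\Sigma^{-1}\Pi+(\Id-\Pi)=\Id+(B^+)^\top\{G(\Sigma)-G(\Id)\}B^+ .
\]
Then $G_*\succ0$ and $B^\top G_*B=G(\Sigma)$, so the whitened generators equal $G_*^{1/2}B$ up to an orthogonal map. Taking $A=G_*^{1/2}$ in the proof gives the theorem with constant $\|B^+\|_\op^2c_K$, where $\Delta^\perp$ is now the shift for this cone at $\Sigma=\Id$.
\end{remark}

The anisotropy index of an equicorrelation matrix was computed in \citet[Corollary~3.5]{BS}. It now gives a bound whose constant is free of the correlation.

\begin{corollary}[Equal correlations]\label{cor:equi}
Let $\Sigma_\rho=(1-\rho)\Id+\rho\mathbf 1\mathbf 1^\top$ with $0\le\rho<1$. Then
\[
\max_{0\le j\le K}|\varepsilon_j|\le c_K\,\frac{(K-1)\rho}{1+(K-2)\rho}.
\]
\end{corollary}

\begin{proof}
The inverse of $\Sigma_\rho$ is a positive multiple of $\Id-\rho\{1+(K-1)\rho\}^{-1}\mathbf 1\mathbf 1^\top$. With unit generators we therefore have $G-\Id=-\rho\{1+(K-2)\rho\}^{-1}(\mathbf 1\mathbf 1^\top-\Id)$, and $\|\mathbf 1\mathbf 1^\top-\Id\|_\op=K-1$.
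\end{proof}

\section{Any number of nuisance parameters}\label{sec:many}

Suppose that the last $m$ parameters are nuisance parameters, where $1\le m<K$. The null cone is then $C_0=\{0\}^{K-m}\times\R_+^m$, and we denote the weights by $\bar w_j^{(m)}$. An extension to this case, with a constant depending on $m$, is outlined in \citet[Section~4.2]{BS}. Our proof of \eqref{eq:each} does not depend on the choice of $C_0$. With the orthogonal weights from Appendix~1, it gives
\[
\left|\bar w_j^{(m)}-\dot w_j-2^{-K}\left[2^m\binom{K-m}{j}-\binom Kj\right]\right|\le c_K\,\delta(\Sigma)
\]
for every $\Sigma\succ0$ and every $j$, with the same constant for all $m$.

\section{Validation in closed form}\label{sec:check}

In small dimensions the error can be computed exactly. Take $\Sigma=\Sigma_\rho$ with $0\le\rho<1$, and put $q=\arcsin(\rho)/(2\pi)$. For $K=2$ the weights are $\dot w=(\frac14-q,\frac12,\frac14+q)$ and $\bar w=(\frac12-q,\frac12,q)$ \citep{KS,BKD}. Their difference is $\Delta^\perp$, so the error vanishes.

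For $K=3$, Proposition~A(a) in Appendix~2 applies with $(v_0,v_1,v_2)=(\frac14-q,\frac12,\frac14+q)$, and gives
\[
(\varepsilon_0,\varepsilon_1,\varepsilon_2,\varepsilon_3)=\tfrac q2\,(-1,1,1,-1).
\]
With unit generators $\delta=2\rho/(1+\rho)$, so $\max_j|\varepsilon_j|/\delta\to1/(8\pi)$ as $\rho\downarrow0$. The linear order in Theorem~\ref{thm:main} therefore cannot be improved in general.

\appendix

\section*{Appendix 1}
\subsection*{Proof of Lemma \ref{lem:orth}}

\begin{proof}
For $A=\Id$ and $m\ge0$ nuisance parameters, \eqref{eq:stat} equals $\sum_{i\le K-m}(Z_i)_+^2$. The signs of the $Z_i$ are fair, and independent of each other and of the $|Z_i|$. This sum is therefore a $\bar\chi^2$ mixture with weights $2^{-(K-m)}\binom{K-m}{j}$. Subtract the case $m=0$ from the case $m=1$ and use Pascal's rule.
\end{proof}

\section*{Appendix 2}
\subsection*{When the ray-null law is a mixture}

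This appendix is independent of the proof of Theorem~\ref{thm:main}. It uses the classical fact that, for a polyhedral cone $F$, the law of $\|P_FZ\|^2$ is a $\bar\chi^2$ mixture whose $j$th weight is the probability that $P_FZ$ lies in the relative interior of a $j$-dimensional face \citep[Definition~2.1 and Corollary~3.2]{McCoyTropp}.

Let $v_0,\dots,v_{K-1}$ be the point-null weights for the leading $(K-1)\times(K-1)$ block of $\Sigma$, and set $v_{-1}=v_K=0$. For $K=2$, part (a) below is due to \citet{KS}, and the failure in part (b) is discussed by \citet{BKD}.

\begin{propA}
\textup{(a)} If $(\Sigma^{-1})_{iK}\le0$ for all $i<K$, then $\bar\lambda$ is a $\bar\chi^2$ mixture with weights $\bar w_j=\dot w_j+\frac12(v_j-v_{j-1})$.

\noindent\textup{(b)} If $K\le3$ and $(\Sigma^{-1})_{iK}>0$ for some $i<K$, then $\bar\lambda$ is not a mixture of $\chi_0^2,\dots,\chi_K^2$.
\end{propA}

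\begin{proof}
Take unit generators; the entries of $G$ have the same signs as those of $\Sigma^{-1}$. Let $C'\subset a_K^\perp$ be the cone generated by $a_i'=a_i-G_{iK}a_K$, $i<K$. The Gram matrix of these vectors is the Schur complement of $G_{KK}$ in $G$. Up to a scaling of the generators, this is the inverse of the leading block of $\Sigma$. Thus $Y=\|P_{C'}Z\|^2$ has weights $v_j$, and it is independent of $T=\langle Z,a_K\rangle$.

The cone $C^+=\tilde C+\R a_K$ is the orthogonal sum of $C'$ and $\R a_K$. Hence $P_{C^+}Z=P_{C'}Z+Ta_K$, and
\[
D:=\operatorname{dist}(Z,\tilde C)^2-\operatorname{dist}(Z,C^+)^2=Y+T^2-\dot\lambda\ge0 .
\]
We have $\bar\lambda=\dot\lambda-T_+^2$, and so $Y=\bar\lambda+D$ on $\{T>0\}$. For $s>0$ put $\tau=(1+2s)^{-1/2}$, so that $\E e^{-s\chi_j^2}=\tau^j$. Then
\begin{equation}\label{eq:laplace}
\begin{split}
\E e^{-s\bar\lambda}
&=\E e^{-s\dot\lambda}+\E\bigl[e^{-s\bar\lambda}(1-e^{-sT_+^2})\bigr]\\
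&=\sum_{j=0}^K\dot w_j\tau^j+\frac{1-\tau}{2}\sum_{j=0}^{K-1}v_j\tau^j+R(s),
\end{split}
\end{equation}
where $R(s)=\E\bigl[e^{-s\bar\lambda}(1-e^{-sT_+^2})(1-e^{-sD})\bigr]$.

\medskip
(a) Write $P_{C'}Z=\sum_{i<K}h_ia_i'$ with $h_i\ge0$. On $\{T>0\}$ the point
\[
P_{C^+}Z=\sum_{i<K}h_ia_i+\Bigl(T-\sum_{i<K}h_iG_{iK}\Bigr)a_K
\]
lies in $\tilde C$, so it equals $P_{\tilde C}Z$ and $D=0$. Hence $R=0$. On the same event, this point has exactly one more positive coefficient than $P_{C'}Z$, which shows that $\dot w_j\ge\frac12v_{j-1}$. The proposed weights are thus nonnegative, and \eqref{eq:laplace} identifies the law by its Laplace transform.

\medskip
(b) At $Z=a_i-\frac12G_{iK}a_K\in C^+\setminus\tilde C$, both $T$ and $D$ are positive. By continuity, $R(s)>0$ for all $s>0$. Moreover, $R(s)\le s^2\,\E[T^2D]=O((1-\tau)^2)$ as $\tau\to1$.

To bound $R$ as $\tau\to0$, work on $\{T>0,\,D>0\}$ and let $x=P_{\tilde C}Z$. The coefficient of $a_K$ in $x$ is zero. Otherwise $\tilde C$ and $C^+$ would coincide near $x$, and convexity would give $x=P_{C^+}Z$ and $D=0$. Consequently
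\[
0<T\le\langle x,a_K\rangle\le\eta\|x\|,
\]
where $\eta<1$ is the length of the projection of $a_K$ onto the span of the other generators. Since $x\ne0$, some $a_l$ with $l<K$ has a positive coefficient in $x$, and then $\langle Z,a_l\rangle=\langle x,a_l\rangle$. Therefore
\[
\bar\lambda=\|x\|^2-T^2\ge(1-\eta^2)\|x\|^2\ge\tfrac12(1-\eta^2)\bigl(T^2+\langle Z,a_l\rangle^2\bigr).
\]
For each $l<K$ the pair $(T,\langle Z,a_l\rangle)$ has a bounded density on $\R^2$, so
\[
R(s)\le\sum_{l<K}\E\exp\Bigl\{-\tfrac s2(1-\eta^2)\bigl(T^2+\langle Z,a_l\rangle^2\bigr)\Bigr\}=O(1/s)=O(\tau^2).
\]
If $\bar\lambda$ were a mixture of $\chi_0^2,\dots,\chi_K^2$, then by \eqref{eq:laplace} $R$ would be a nonzero polynomial in $\tau$ of degree at most $K$, divisible by $\tau^2(1-\tau)^2$. This is impossible for $K\le3$.
\end{proof}

For example, if $0<\rho<\frac12$, the matrix
\[
\Sigma=\begin{pmatrix}1&\rho&\rho^2/2\\ \rho&1&\rho\\ \rho^2/2&\rho&1\end{pmatrix}
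\]
is positive definite with positive entries, and $(\Sigma^{-1})_{13}=\rho^2/(2\det\Sigma)>0$. Its ray-null law is not a mixture of $\chi_0^2,\dots,\chi_3^2$, however small $\rho$ is.

\end{document}
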